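# Save the Truth for Last: Optimal Owner-Assisted Estimation under Arbitrary Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Isotonic Mechanism improves noisy review scores by asking an author to rank her own $n$ submissions. Its guarantee depends on the shape of her utility, and an arbitrarily slight preference for some papers over others can destroy it. We show that accurate owner-assisted estimation needs no assumption on the utility beyond a preference for higher scores. In our mechanism the author submits a list of rankings, and the conference runs isotonic regression with the first ranking that fits the reviews. The utility may be nonconvex, nonadditive, different across papers, and unknown to the conference. Every optimal list nevertheless ends with the true ranking, up to near-ties. With bounded true scores and Gaussian noise of variance $\sigma^2$, the total squared error is at most $(1+o(1))\sigma^2\sqrt{2n\log n}$, against $n\sigma^2$ for the raw scores.

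We then prove that this is the minimax risk, including the constant. No mechanism does asymptotically better, even if it is interactive and the author knows the exact quality of every paper. The underlying principle holds in any statistical model in which the principal can award a best and a worst outcome. Estimation assisted by an owner with arbitrary preferences takes as many samples as testing a simple null hypothesis, up to constant factors in sample size and accuracy. Extensions cover unknown and nonexchangeable noise, imperfectly informed authors, and competing or colluding authors.

## 1. Introduction

Authors know much about their papers that reviewers miss. The Isotonic Mechanism of Su (2021, 2026) uses this knowledge by asking an author to rank her submissions and projecting the review scores onto the vectors that respect the ranking. If her utility is a sum of one convex function over the adjusted scores, she does best by ranking truthfully. The total squared error then falls from order $n$ to order $n^{1/3}$. Author rankings have been collected at ICML since 2023 and entered its review process in 2026.

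A central concern about this approach is that real authors have other utilities. An author may favor the paper of a graduating student, count only acceptances, or sacrifice a strong paper to rescue a weak one. In their rejoinder to the discussion of the ICML experiment, Su et al. (2026) acknowledge these incentives and call for mechanisms that account for them. Even a small departure from the model can be costly.

**Example 1.** Half of an author's papers have true score $V$, and half have true score $0$. Her utility is linear, with weight $1$ on each strong paper and weight $1.01$ on each weak one. Isotonic regression preserves the total score, so she maximizes the expected total of the weak papers. Ranking them first gives them at least half of the total. Under mean-zero noise, any optimal ranking therefore gives the weak papers an expected average of at least $V/2$, and the strong papers at most $V/2$. By Jensen's inequality, the expected squared error is at least $nV^2/4$.

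A conference cannot check what an author wants. We therefore ask how accurately it can score her papers if it assumes only that she prefers higher scores.

### 1.1. A list of rankings

Let $R\in[0,V]^n$ be the true scores and $y=R+z$ the review scores, where $z\sim\mathcal N(0,\sigma^2I)$. We let the author submit an ordered list of rankings. The conference goes down the list and adopts the first isotonic fit whose residuals are small enough to be noise. If no ranking fits, all papers receive the lowest score. A rare audit rewards agreement between the last ranking and the reviews.

The author may fill the list with rankings that serve her interests. This does little harm, because a ranking that fits the reviews yields accurate scores. The danger is that she gambles, so that nothing fits. But some entry of a long list is almost never used, and she gains by dropping it and adding the truth at the end.

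**Theorem 1.1** (full statements in Theorems 1 and 2). *For every nondecreasing, nonconstant utility, every optimal list ends with the true ranking up to near-ties. The final scores $\widehat R$ satisfy*
$$\mathbb E\|\widehat R-R\|^2\le(1+o(1))\,\sigma^2\sqrt{2n\log n}.$$

### 1.2. Can another mechanism do better?

The conference could ask for numerical scores, ask the author for her utility, or negotiate with her after revealing part of the reviews. None of this improves the leading term.

**Theorem 1.2** (full statements in Theorems 3 and 4). *The minimax risk over all owner-assisted mechanisms is $(1+o(1))\,\sigma^2\sqrt{2n\log n}$.*

Thus rankings and isotonic regression suffice for asymptotic optimality, with no restriction on the messages or estimators of competing mechanisms.

The order $\sqrt n$ is familiar from goodness-of-fit testing, and the connection is general. Su (2026) closes by asking for a framework in which to optimize owner-assisted mechanisms over all estimators. For owners with unrestricted preferences, we reduce that problem to a classical one.

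**Theorem 1.3** (full statement in Theorem 5). *In any statistical model with a best and a worst outcome for the owner, owner-assisted estimation and identity testing have the same sample complexity, up to a universal constant and a factor of two in accuracy.*

### 1.3. Related work

Su (2026) proves truthfulness of the Isotonic Mechanism for additive convex utilities, for Schur-convex utilities, and for convex utilities that favor better papers. He also shows that a ranking is the finest truthful message among mechanisms that project onto a cell of a partition. Yan et al. (2025) treat exponential families. Their minimax lower bound concerns estimators built from the review scores, and does not allow arbitrary messages. Wu et al. (2023) handle overlapping authorship. Wen et al. (2026) remove convexity when only the author's top-scored paper counts. To our knowledge, no earlier mechanism has vanishing error per paper for all nondecreasing utilities.

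Making many decisions jointly is known to relax incentive constraints. The quotas of Jackson and Sonnenschein (2007) use a known distribution of types, and the aligned delegation of Frankel (2014) restricts the agent's preferences. We use noisy observations in place of both. Meir et al. (2026) elicit competence through verification from agents who maximize their expected grade. Bates et al. (2022) study testing with a strategic agent.

Our construction draws on several known ideas. Paying in lottery tickets to neutralize risk attitudes is the method of Roth and Malouf (1979). Making each part of a report so unimportant that a small reward governs it goes back to Abreu and Matsushima (1992); see also Nissim et al. (2012). The value of fallback proposals appears in Guo and Shmaya (2023).

Verifying a statistical claim can be cheaper than estimating from scratch (Chiesa and Gur 2018, Goldwasser et al. 2021). In those protocols a dishonest prover can cause rejection and leave the verifier without an estimate. In rational proofs (Azar and Micali 2012), the prover cares only about payment. Our author cares about the estimate itself, and every rejection counts toward the risk. Finally, our lower bound combines an incentive constraint with the mixture method from minimax testing (Baraud 2002, Ingster and Suslina 2003). A related $\sqrt n$ barrier holds for confidence balls (Li 1989).

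### 1.4. Organization of the paper

Section 2 defines the mechanism and states its guarantees, and Section 3 establishes its optimality. Section 4 treats general statistical models, and Section 5 relaxes the remaining assumptions. The theorems are proved in Section 6 and the propositions in the Appendix. Section 7 discusses limitations and open questions.

## 2. The List Isotonic Mechanism

An author submits $n\ge2$ papers with ground-truth scores $R\in[0,V]^n$, and the conference observes $y=R+z$. For a ranking $\pi$, let
$$K_\pi=\{x\in[0,V]^n: x_{\pi(1)}\ge\cdots\ge x_{\pi(n)}\}.$$
Let $\widehat R^\pi$ be the Euclidean projection of $y$ onto $K_\pi$. This is the output of the Isotonic Mechanism truncated to $[0,V]$. Throughout, $C$ denotes a universal constant whose value may change.

**Assumption 1** (Author's information). *Given what the author knows, $R$ has a distribution $\mu$ supported on $K_{\pi^\star}$ for some ranking $\pi^\star$.*

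Thus she knows a true ranking, and may know anything else about $R$. If she knows $R$ exactly, then $\mu$ is a point mass and our bounds hold for each fixed $R$.

**Assumption 2** (Review noise). *The noise $z\sim\mathcal N(0,\sigma^2I)$ is independent of $R$ and of the author's information. The conference knows $\sigma>0$.*

**Assumption 3** (Author's utility). *The author maximizes $\mathbb EU(\widehat R)$, where $U:[0,V]^n\to\mathbb R$ is measurable, nonconstant, and nondecreasing in each coordinate.*

**Remark 1.** The conference knows neither $\mu$ nor $U$. The utility may depend on anything the author knows, including $R$ when she knows it. We use monotonicity only through the inequalities $U(\mathbf 0)\le U(x)\le U(V\mathbf 1)$.

We say that a ranking $\pi$ *passes* if
$$\|y-\widehat R^\pi\|^2\le Q,\qquad Q=\sigma^2\big(n+\sqrt{2n\log n}+\log n+4\big).\tag{1}$$

**The List Isotonic Mechanism.** The parameters are a maximum length $N$ and an audit probability $\epsilon\in(0,1)$.

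1. Before seeing $y$, the author submits a list of between $1$ and $N$ rankings.
2. With probability $1-\epsilon$, the output $\widehat R$ is $\widehat R^\pi$ for the first listed $\pi$ that passes. If none passes, the output is $\mathbf 0$.
3. With probability $\epsilon$, the conference instead draws a pair of papers uniformly at random. The output is $V\mathbf 1$ if the last ranking orders the pair as $y$ does, and $\mathbf 0$ otherwise.

There are finitely many lists, so an optimal one exists. We measure the untruthfulness of a ranking by the largest difference in quality that it reverses:
$$\operatorname{gap}(\pi,R)=\max_{k<l}\,\big(R_{\pi(l)}-R_{\pi(k)}\big)_+ .$$

**Theorem 1.** *Under Assumptions 1–3, let $\pi$ be the last ranking of an optimal list, and put $\eta=\sigma n^2/(\epsilon N)$.*

*(a) If the list has fewer than $N$ entries, then $\operatorname{gap}(\pi,R)=0$ almost surely.*

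*(b) In all cases, $\mathbb P(\operatorname{gap}(\pi,R)\ge t)<\eta/t$ for $0<t\le\sigma/2$.*

**Remark 2.** Suppose $\eta\le\sigma/2$, and take $t=\eta$. An author who knows $R$ then never reverses a difference of $\eta$ or more in her last ranking. An author who is sure that her scores are at least $\eta$ apart ends her list with exactly $\pi^\star$.

**Remark 3.** The author need not solve a hard optimization problem. Theorems 1 and 2 hold for any list that cannot be improved by deleting at most one entry and appending $\pi^\star$.

### 2.1. Estimation properties

The ranking that the conference adopts is often not the last one, and it may well be false. The final scores are accurate regardless.

**Theorem 2.** *Under Assumptions 1–3, take $N=n^5$ and $\epsilon=1/n$. Every optimal list yields*
$$\mathbb E\|\widehat R-R\|^2\le\sigma^2\sqrt{2n\log n}+C(\sigma^2+V^2)\sqrt n .$$

The expectation includes the audits and the event that no ranking passes. The bound is uniform over beliefs and utilities.

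The leading term has a simple interpretation. A failed test costs order $n$, so the conference can afford to fail a true ranking with probability about $n^{-1/2}$. The threshold must then lie about $\sqrt{\log n}$ standard deviations above the mean of $\|z\|^2$, and one standard deviation is $\sigma^2\sqrt{2n}$. A strategic author can use up this slack, and little more.

**Remark 4.** The list length enters the error only through $\log N$. The same proof allows the audit probability $\epsilon=e^{-n^{1/3}}/n$, with $N=\lceil n^4/\epsilon\rceil$. In the other direction, the audit of Section 5 attains the bound of Theorem 2 with $N=n$.

## 3. How accurate can a mechanism be?

A *mechanism* consists of an arbitrary set of messages and, for each message, a possibly randomized map from $y$ to final scores in $[0,V]^n$. This includes interactive protocols, in which a message is the author's whole strategy. A message is *$\gamma$-optimal* if its expected utility is within $\gamma\,(U(V\mathbf 1)-U(\mathbf 0))$ of the supremum. The *risk* of a message is $\mathbb E\|\widehat R-R\|^2$.

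The next theorem favors the conference in three ways. The author knows $R$, her utility is linear, and the conference may choose among her nearly optimal messages.

**Theorem 3.** *Fix $\sigma,V>0$ and a sequence $\gamma_n\to0$. Under Assumption 2, take any mechanism for each $n$. Consider the authors who know $R\in[0,V]^n$ and have utility $U(x)=\sum_{i\in S}x_i$ for a nonempty set $S$. Assign to each a $\gamma_n$-optimal message, and let $\rho_n$ be the supremum of the resulting risks. Then*
$$\liminf_{n\to\infty}\frac{\rho_n}{\sigma^2\sqrt{2n\log n}}\ge1 .$$

### 3.1. Implications for ranking mechanisms

Let $\mathcal R_n$ be the infimum, over mechanisms in which optimal messages exist, of the worst-case risk over authors satisfying Assumptions 1 and 3. Theorems 2 and 3 give our main conclusion.

**Theorem 4.** *For fixed $\sigma,V>0$,*
$$\mathcal R_n=(1+o(1))\,\sigma^2\sqrt{2n\log n},$$
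*and the List Isotonic Mechanism attains this risk. This holds whether ties among optimal messages are broken for or against the conference.*

In the framework of Su (2026), the author's message is determined by the ground truth. A list also expresses her preferences. This departure is necessary.

**Proposition 1.** *Under Assumption 2, suppose that for each $R$ one message $m(R)$ is optimal for all utilities satisfying Assumption 3. Then the risk of $m(R)$ is at least $n\min(\sigma,V)^2/16$ for some $R$.*

The order $\sqrt n$ is not an artifact of extreme preferences or of the conference's ignorance of them.

**Proposition 2.** *Under Assumption 2, let $\sigma n^{-1/4}\le V/2$. Consider any mechanism in which the author knows $R$ and sends an optimal message.*

*(a) If her utility can be any linear function with weights in $[1-\beta,1+\beta]$, where $0<\beta\le1$, then the worst-case risk is at least $\beta^2\sigma^2\sqrt n/21$.*

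*(b) There is a single symmetric utility satisfying Assumption 3 for which the worst-case risk is at least $\sigma^2\sqrt n/21$, even if the conference knows this utility.*

By part (a), no mechanism retains the rate $n^{1/3}$ under any fixed amount of favoritism.

## 4. General statistical models

Let $(\Theta,d)$ be a separable metric space indexing distributions $P_\theta$. An owner knows $\theta$, and a principal observes $k$ independent draws from $P_\theta$. A mechanism outputs an estimate in $\Theta$ or one of two special outcomes, $\top$ and $\bot$, such as outright approval and rejection. The owner's utility is any measurable function with
$$0=U(\bot)\le U(x)\le U(\top)=1\qquad\text{for all }x\in\Theta .$$

An *$r$-error* occurs if the output is $\top$, $\bot$, or an estimate farther than $r$ from $\theta$. We compare two sample complexities.

- $k_{\rm own}(r,\delta)$ is the least $k$ for which there are a mechanism and a $\gamma>0$ with the following property. For all $\theta$ and $U$, every $\gamma$-optimal message gives an $r$-error with probability at most $\delta$.
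- $k_{\rm test}(r,\delta)$ is the least $k$ for which every $\theta_0$ has a possibly randomized test with the following property. It accepts with probability at least $1-\delta$ under $\theta_0$, and at most $\delta$ under each $\theta$ with $d(\theta,\theta_0)>r$.

The slack $\gamma$ avoids assuming that optimal messages exist.

**Theorem 5.** *For every model, every $r>0$, and every $0<\delta\le1/3$,*
$$k_{\rm test}(2r,\delta)\le k_{\rm own}(r,\delta)\le k_{\rm test}(r,\delta^3/60)\le C\,k_{\rm test}(r,\delta).$$

Known results on identity testing thus become results on mechanism design.

**Example 2.** A seller knows a distribution on $n$ categories, and a buyer wants to estimate it within a small total variation distance $r$. Take $\delta=1/3$. Alone, the buyer needs order $n/r^2$ samples. Identity testing takes order $\sqrt n/r^2$ samples (Paninski 2008, Valiant and Valiant 2017). By Theorem 5, this smaller number is necessary and sufficient with the seller's help, whatever estimate she would like the buyer to reach.

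## 5. Extensions

**Unknown noise and imperfect knowledge.** Two reviews per paper remove the need to know the noise distribution. Suppose that, given $R$ and the author's information, the scores $y_i',y_i''\in[0,V]$ are mutually independent with means $R_i$. Their distributions are otherwise arbitrary and may differ across papers and reviewers. Suppose also that the author knows only an approximate ranking $\pi^\star$, in the sense that
$$\mu\big(\operatorname{dist}(R,K_{\pi^\star})^2>D\big)\le n^{-1/2}$$
for a tolerance $D\ge0$ known to the conference.

Run the mechanism with $y=(y'+y'')/2$, $N=n$, $\epsilon=n^{-1/2}$, and
$$Q=\tfrac14\|y'-y''\|^2+D+\tfrac12V^2\sqrt{n\log n}.$$
In an audit, output $V\mathbf 1$ if some listed ranking passes, and $\mathbf 0$ otherwise.

**Proposition 3.** *In this setting and under Assumption 3, every optimal list yields*
$$\big(\mathbb E\|\widehat R-R\|^2\big)^{1/2}\le\sqrt D+CV(n\log n)^{1/4}.$$

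**Many authors.** As in Wu et al. (2023) and Su (2026), divide the submissions into blocks, here of sizes $n_j\ge2$. Assign each block to a different author, who knows its true scores. Run the mechanism of Theorem 2 independently on the blocks.

An author's utility may be any bounded measurable function of all scores at the conference, so she may care about coauthors and rivals. We require only that it satisfy Assumption 3 as a function of her own block, for each value of the other scores.

**Proposition 4.** *Under Assumption 2, in every Bayes–Nash equilibrium the total risk is at most*
$$\sum_j\Big(\sigma^2\sqrt{2n_j\log n_j}+C(\sigma^2+V^2)\sqrt{n_j}\Big).$$
*The same holds if coalitions pool their information and maximize joint utilities that meet the requirement for each member's block.*

## 6. Proofs

### 6.1. Proof of Theorem 1

We state the exchange argument abstractly, since it is used three times. An *entry* consists of an event, on which the entry passes, and a random outcome. All entries are defined on one probability space. For a list $L$, let $x_L$ be the outcome of the first passing entry, or $\bot$ if there is none. Let $U$ take values in $[0,1]$, with $U(\bot)=0$.

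**Lemma 1.** *Let $L$ have at most $N$ entries, and let $\star$ be any entry.*

*(a) Deleting at most one entry of $L$ and appending $\star$ gives a list $L'$ of at most $N$ entries with $\mathbb EU(x_{L'})\ge\mathbb EU(x_L)-1/N$. If $L$ has fewer than $N$ entries, the term $1/N$ can be omitted.*

*(b) Suppose that, among lists of at most $N$ entries, $L$ is within $\gamma$ of maximizing*
$$(1-\epsilon)\,\mathbb EU(x_L)+\epsilon\,\mathbb P(\text{some entry of }L\text{ passes}).$$
*Then $\mathbb P(\text{no entry of }L\text{ passes})\le\mathbb P(\star\text{ fails})+(1/N+\gamma)/\epsilon$.*

*Proof.* If $L$ has fewer than $N$ entries, append $\star$. The outcome changes only when no entry of $L$ passes, and then the old utility is zero.

Suppose $L$ has $N$ entries. The events "entry $k$ is the first to pass" are disjoint, so one of them has probability at most $1/N$. Delete that entry and append $\star$. On that event the utility falls by at most $1$. Off it, either the outcome is unchanged or the old utility is zero. This proves (a).

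For (b), comparing $L$ with $L'$ gives
$$\gamma\ge-1/N+\epsilon\big[\mathbb P(\star\text{ passes})-\mathbb P(\text{some entry of }L\text{ passes})\big].\qquad\square$$

*Proof of Theorem 1.* Normalize $U(\mathbf 0)=0$ and $U(V\mathbf 1)=1$, and identify $\bot$ with $\mathbf 0$. A list $L$ ending in $\pi$ has expected utility $(1-\epsilon)\mathbb EU(x_L)+\epsilon A(\pi)$, where
$$A(\pi)=\binom n2^{-1}\sum_{k<l}\mathbb P\big(y_{\pi(k)}>y_{\pi(l)}\big).$$
Let $\psi(t)=\operatorname{erf}(t/(2\sigma))$. Then
$$\mathbb P(y_i>y_j\mid R)-\mathbb P(y_j>y_i\mid R)=\psi(R_i-R_j).$$

Let $I$ be the set of pairs $(i,j)$ such that $\pi^\star$ puts $i$ above $j$ and $\pi$ does the opposite. We claim that
$$\binom n2\big(A(\pi^\star)-A(\pi)\big)=\mathbb E\sum_{(i,j)\in I}\psi(R_i-R_j)\ge\mathbb E\,\psi(\operatorname{gap}(\pi,R)).\tag{2}$$
Indeed, every term is nonnegative because $R\in K_{\pi^\star}$. When the gap is positive, a pair attaining it belongs to $I$.

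Apply Lemma 1(a) with $\star=\pi^\star$. If $L$ is optimal and has fewer than $N$ entries, we get $A(\pi^\star)\le A(\pi)$, and (2) proves (a). In general we get $\epsilon(A(\pi^\star)-A(\pi))\le1/N$, so
$$\mathbb E\,\psi(\operatorname{gap}(\pi,R))\le\frac{n^2}{2\epsilon N}=\frac{\eta}{2\sigma}.$$
For $0<t\le\sigma/2$,
$$\psi(t)\ge\frac{2}{\sqrt\pi}\,e^{-1/16}\,\frac t{2\sigma}>\frac t{2\sigma}.$$
Markov's inequality now gives (b). $\square$

### 6.2. Proof of Theorem 2

The next lemma shows that a passing ranking gives accurate scores, whether or not it is true.

**Lemma 2.** *Fix $R\in[0,V]^n$ and a list of at most $N$ rankings. Suppose $\mathbb Ee^{\langle v,z\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Let $Q$ be any random variable, possibly dependent on $z$. Suppose that, on an event $\mathcal E$, a random vector $x$ lies in $K_\pi$ for a listed $\pi$ and satisfies $\|y-x\|^2\le Q$. Then*
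$$\big(\mathbb E\|x-R\|^2\mathbf 1_{\mathcal E}\big)^{1/2}\le\big(\mathbb E(Q-\|z\|^2)_+\big)^{1/2}+\Gamma,$$
*where*
$$\Gamma=\tfrac12Vn^{1/6}+2\sigma\sqrt{2\big(1+\log N+\lceil n^{1/3}\rceil\log(n+1)\big)}.$$

*Proof.* We use random rounding, in the manner of Maurey's empirical method. Put $J=\lceil n^{1/3}\rceil$, $h=V/J$, and $b=nh^2/4\le V^2n^{1/3}/4$.

Let $\mathcal G$ be the set of vectors with coordinates in $\{0,h,\dots,V\}$ that lie in $K_\pi$ for a listed $\pi$. Given $\pi$, such a vector $g$ is determined by the $J$ counts $\#\{i:g_i\ge jh\}$. Hence $|\mathcal G|\le N(n+1)^J$. Define
$$G=\max_{g\in\mathcal G,\ g\ne R}\frac{\langle z,g-R\rangle_+}{\|g-R\|}.$$
A union bound gives $\mathbb P(G^2>t)\le|\mathcal G|e^{-t/(2\sigma^2)}$. Integrating yields $\mathbb EG^2\le2\sigma^2(1+\log|\mathcal G|)$.

Fix a realization in $\mathcal E$. For $u$ uniform on $[0,h)$, set $x_i^u=h\lfloor(x_i+u)/h\rfloor$. Rounding preserves order, so $x^u\in\mathcal G$. Each $x_i^u$ has mean $x_i$ and variance at most $h^2/4$. Therefore
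$$\langle z,x-R\rangle=\mathbb E_u\langle z,x^u-R\rangle\le G\,\mathbb E_u\|x^u-R\|\le Gw,\qquad w:=\sqrt{\|x-R\|^2+b}.$$

Write $B=(Q-\|z\|^2)_+$. Expanding $\|y-x\|^2\le Q$ gives $\|x-R\|^2\le B+2\langle z,x-R\rangle$. Thus $w^2\le B+b+2Gw$, and so
$$\|x-R\|\le w\le\sqrt B+\sqrt b+2G .$$
Minkowski's inequality completes the proof. $\square$

*Proof of Theorem 2.* Let $\pi$ be the last ranking of an optimal list. Here $\eta=\sigma/n^2$, so Theorem 1 gives $\operatorname{gap}(\pi,R)<\sigma/n$ except with probability at most $1/n$.

Define $R^\circ\in K_\pi$ by $R^\circ_{\pi(k)}=\max_{l\ge k}R_{\pi(l)}$. Each coordinate of $R^\circ-R$ lies between $0$ and the gap. When the gap is below $\sigma/n$, it follows that
$$\|y-\widehat R^\pi\|\le\|y-R^\circ\|\le\|z\|+\sigma/\sqrt n .$$

Laurent and Massart (2000, Lemma 1) show that $\mathbb P(\chi_n^2\ge n+2\sqrt{nt}+2t)\le e^{-t}$ for $t>0$. Take $t=\frac12\log n$ and put $q=n+\sqrt{2n\log n}+\log n$. Then $\|z\|^2\le\sigma^2q$ except with probability at most $n^{-1/2}$. Since $q\le3n$,
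$$(\sqrt q+n^{-1/2})^2\le q+2\sqrt3+\tfrac12\le q+4 .$$
Hence $\pi$ passes (1) except with probability at most $n^{-1/2}+n^{-1}$.

Let $\mathcal E$ be the event that some ranking passes and there is no audit. The squared error never exceeds $nV^2$. The complement of $\mathcal E$ therefore contributes at most $V^2(\sqrt n+2)$ to the risk.

On $\mathcal E$, apply Lemma 2 conditionally on $R$. The variance of $\|z\|^2$ is $2n\sigma^4$, so
$$\mathbb E(Q-\|z\|^2)_+\le\sigma^2\big(\sqrt{2n\log n}+\log n+4+\sqrt{2n}\big).$$
Also $\Gamma^2\le C(\sigma^2+V^2)n^{1/3}\log n$. Squaring the bound of Lemma 2 gives
$$\mathbb E\|\widehat R-R\|^2\mathbf 1_{\mathcal E}\le\sigma^2\sqrt{2n\log n}+C(\sigma^2+V^2)\big(\sqrt n+n^{5/12}\log^{3/4}n+n^{1/3}\log n\big).$$
The last two terms in parentheses are at most $C\sqrt n$. $\square$

### 6.3. Proof of Theorem 3

We compare an author whose papers are equally good with one who has a few weaker papers and cares only about those. The second can imitate the first, so the mechanism must treat her at least as well as imitation would.

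Fix $a\in(0,V/2]$, $\kappa\in(0,1)$, and $\lambda\in(0,1]$ with $(1+\lambda)\kappa^2<1$. Put
$$c=\frac V2,\qquad s=\frac{a^2}{\sigma^2},\qquad p=\kappa\sqrt{\frac{\log n}{n\,(e^s-1-s)}},$$
and take $n$ large enough that $p<1$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(p)$ variables, and set
$$R_i^\xi=c-a(\xi_i-p)\in[0,V].$$
Let $P_0$ be the law of $c\mathbf 1+z$. Let $P_i$ be the law of $R^\xi+z$ given $\xi_i=1$, and write $\Lambda_i=dP_i/dP_0$.

**Lemma 3.** *For every $i$, we have $\mathbb E_0\Lambda_i^{1+\lambda}\le e^s\,n^{\lambda\nu}$, where $\nu=\frac12(1+\lambda)\kappa^2e^{ps/2}$.*

*Proof.* Under $P_0$, the variables $w_j=(y_j-c)/\sigma$ are independent standard normals. The ratio $\Lambda_i$ is a product of one factor for each coordinate. The $i$th factor is the likelihood ratio of a shift of size at most $\sqrt s$. Its $(1+\lambda)$th moment is at most $e^{\lambda(1+\lambda)s/2}\le e^s$.

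Each other factor is $f(w_j)$, where
$$f(w)=\mathbb E_\zeta\, e^{\zeta w-\zeta^2/2},\qquad \zeta=-\sqrt s\,(\xi_1-p).$$
We have $\mathbb E\zeta=0$ and $|\mathbb E\zeta^k|\le ps^{k/2}$ for $k\ge2$. Also $\mathbb E_0f=1$. With $\zeta'$ an independent copy of $\zeta$,
$$\mathbb E_0(f-1)^2=\mathbb Ee^{\zeta\zeta'}-1=\sum_{k\ge2}\frac{(\mathbb E\zeta^k)^2}{k!}\le p^2(e^s-1-s)=\frac{\kappa^2\log n}{n}.$$

Jensen's inequality gives $f\ge e^{-ps/2}$. On $[e^{-ps/2},\infty)$, the second derivative of $t^{1+\lambda}$ is at most $\lambda(1+\lambda)e^{ps/2}$. Taylor's theorem at $t=1$ then yields
$$\mathbb E_0f^{1+\lambda}\le1+\lambda\nu\,\frac{\log n}{n}.$$
Multiplying over coordinates proves the lemma. $\square$

*Proof of Theorem 3.* It suffices to consider those $n$ for which $\rho_n\le\sigma^2\sqrt{2n\log n}$. All limits below are along these $n$.

Let $m_0$ be the message assigned to the author with $R=c\mathbf 1$ and $S=\{1,\dots,n\}$. Let $m(\xi)$ be the message assigned to the author with $R=R^\xi$ and $S=\{i:\xi_i=1\}$. If this set is empty, use any nonempty $S$.

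Draw $\xi$ and $y=R^\xi+z$. Let $X$ and $X^0$ be the outputs on $y$ under $m(\xi)$ and $m_0$, respectively. Near-optimality of $m(\xi)$ gives
$$\mathbb E[\langle\xi,X\rangle\mid\xi]\ge\mathbb E[\langle\xi,X^0\rangle\mid\xi]-\gamma_nV\sum_i\xi_i ,$$
which also holds trivially for $\xi=0$. Subtract $\langle\xi,R^\xi\rangle=(c-a(1-p))\sum_i\xi_i$ and take expectations. By the Cauchy–Schwarz inequality,
$$\sqrt{np\,\rho_n}\ \ge\ \mathbb E\langle\xi,X-R^\xi\rangle\ \ge\ np\big(a(1-p)-\gamma_nV\big)-\sum_i\mathbb E\,\xi_i|X_i^0-c|.\tag{3}$$

We show that the last sum is $o(np)$. Let $\phi_i(y)\in[0,1]$ be the mean of $(X_i^0-c)^2/V^2$ over the mechanism's randomness, given $y$. The message $m_0$ is fixed, so this function does not depend on $\xi$. Writing $\mathbb E_i$ for expectation under $P_i$, we obtain
$$\sum_i\mathbb E\,\xi_i|X_i^0-c|\le pV\sum_i(\mathbb E_i\phi_i)^{1/2}\le npV\Big(\frac1n\sum_i\mathbb E_i\phi_i\Big)^{1/2}.\tag{4}$$

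Hölder's inequality and $\phi_i\le1$ give
$$\mathbb E_i\phi_i\le\big(\mathbb E_0\Lambda_i^{1+\lambda}\big)^{1/(1+\lambda)}\,(\mathbb E_0\phi_i)^{\lambda/(1+\lambda)}.$$
The risk bound for the author who sends $m_0$ says that $\sum_i\mathbb E_0\phi_i\le\rho_n/V^2$. By Lemma 3 and concavity,
$$\frac1n\sum_i\mathbb E_i\phi_i\le e^s\Big(\frac{n^{\nu}\rho_n}{nV^2}\Big)^{\lambda/(1+\lambda)}.$$
This tends to zero, because $\rho_n/n\le n^{-1/2+o(1)}$ and $\nu\to(1+\lambda)\kappa^2/2<1/2$.

By (3) and (4), $\sqrt{np\rho_n}\ge(1-o(1))\,npa$. Thus $\rho_n\ge(1-o(1))\,npa^2$, that is,
$$\liminf\frac{\rho_n}{\sigma^2\sqrt{2n\log n}}\ge\frac{\kappa s}{\sqrt{2(e^s-1-s)}} .$$
The right side tends to $1$ as $a\downarrow0$ and $\kappa\uparrow1$. $\square$

### 6.4. Proof of Theorem 5

*From a mechanism to tests.* Take a mechanism and a $\gamma$ as in the definition of $k_{\rm own}(r,\delta)$, and fix $\theta_0$. Let $U$ be the indicator of the set
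$$H=\{\top\}\cup\{x:d(x,\theta_0)\le r\}.$$
Let $m_0$ be a $\gamma$-optimal message for $(\theta_0,U)$. The test runs the mechanism on $m_0$ and accepts if the output lies in $H$. Under $\theta_0$ it accepts with probability at least $1-\delta$.

Now let $d(\theta,\theta_0)>2r$. Every output in $H$ is then an $r$-error for $\theta$. Hence all $\gamma$-optimal messages for $(\theta,U)$ have expected utility at most $\delta$. These messages come arbitrarily close to the supremum, so every message has expected utility at most $\delta$. In particular $m_0$ does, and the test accepts under $\theta$ with probability at most $\delta$.

*From tests to a mechanism.* Take tests at separation $r$ with error $\alpha=\delta^3/60$. Put $\epsilon=\delta/3$, $N=\lceil18/\delta^2\rceil$, and $\gamma=1/N$.

The owner lists at most $N$ points of $\Theta$. The principal tests each on the same sample, randomizing the tests independently. With probability $1-\epsilon$ the output is the first accepted point, or $\bot$ if there is none. With probability $\epsilon$ it is $\top$ if some point is accepted, and $\bot$ otherwise.

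Apply Lemma 1(b) with $\star=\theta$. For a $\gamma$-optimal list, the probability that no point is accepted is at most $\alpha+2/(N\epsilon)$. The probability that some listed point farther than $r$ from $\theta$ is accepted is at most $N\alpha$. An $r$-error therefore has probability at most
$$\epsilon+\frac2{N\epsilon}+(N+1)\alpha\le\frac\delta3+\frac\delta3+\frac{20}{\delta^2}\cdot\frac{\delta^3}{60}=\delta .$$

*Amplification.* For odd $T$, a majority vote over $T$ independent samples reduces testing error $\delta$ to at most $(4\delta(1-\delta))^{T/2}$. For $\delta\le1/3$, we have $4\delta(1-\delta)\le\delta^{1/10}$ and $\delta^7\le\delta^3/60$. So $T=141$ gives the last inequality of the theorem. $\square$

## 7. Discussion

Convexity, additivity, and symmetry of the utility are not needed for accurate owner-assisted estimation. Without them, the optimal total squared error is asymptotically $\sigma^2\sqrt{2n\log n}$, and lists of rankings attain it.

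These results describe what is possible for owners of many items. We do not claim an improvement over raw scores for an author with a handful of papers. Sellers of large inventories and issuers of loan pools are closer to the regime studied here. When a common convex utility can be trusted, the original Isotonic Mechanism is simpler and has the smaller risk of order $n^{1/3}$ (Zhang 2002, Su 2026).

The mechanism also requires commitment to extreme outcomes, although they are rare under optimal play. Participation must be mandatory, and this is unavoidable. Suppose an author could opt for her raw scores truncated to $[0,V]$. With $R=\mathbf 0$ and $U(x)=\sum_ix_i$, she would secure an expected total of order $n$, which forces a risk of order $n$.

Three questions remain. How short can the lists be while keeping the optimal constant? What is the sharp constant for exponential-family scores? And what can be guaranteed when the tolerance $D$ of Proposition 3 is known only to the author?

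## Appendix

*Proof of Proposition 1.* Put $a=\min(\sigma,V)$. Let $R,R'\in\{0,a\}^n$ differ only in that $R_i=0$ and $R_i'=a$. By Pinsker's inequality, the two laws of $y$ are within $1/2$ in total variation. Write $X(m)$ for the output under message $m$. Optimality of $m(R)$ for the utility $\mathbf 1\{x_i\ge a/2\}$ gives
$$\mathbb P_R\big(X_i(m(R))\ge a/2\big)\ge\mathbb P_R\big(X_i(m(R'))\ge a/2\big)\ge\mathbb P_{R'}\big(X_i(m(R'))\ge a/2\big)-\tfrac12 .$$
So the probabilities of an error of at least $a/2$ in coordinate $i$, at $R$ and at $R'$, sum to at least $1/2$. For $R$ uniform on $\{0,a\}^n$, each coordinate therefore contributes at least $a^2/16$ to the average risk. $\square$

*Proof of Proposition 2.* Put $c=V/2$ and $a=\sigma n^{-1/4}$. Let $R^\xi=c\mathbf 1-a\xi$, with $\xi$ uniform on $\{\pm1\}^n$. The likelihood ratio $\Lambda$ of $R^\xi+z$ to $c\mathbf 1+z$ satisfies
$$\mathbb E_0\Lambda^2=\cosh(n^{-1/2})^n\le e^{1/2}.$$

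Give the author with scores $R^\xi$ the utility
$$U_\xi(x)=\frac{\langle\mathbf 1+\beta\xi,x\rangle}{2\sqrt n}\ \text{ in (a)},\qquad U_\xi(x)=-\|(c\mathbf 1-x)_+\|\ \text{ in (b)}.$$
The rescaling in (a) does not affect her choices. Both functions are nondecreasing and 1-Lipschitz. The second is symmetric and does not depend on $\xi$.

Let $\rho$ be the worst-case risk. Let $X$ be her output, and let $X^0$ be her output if she copies the message of an author in the class with scores $c\mathbf 1$. By the Cauchy–Schwarz inequality, $\mathbb E\|X^0-c\mathbf 1\|\le e^{1/4}\sqrt\rho$. Hence
$$\mathbb EU_\xi(R^\xi)+\sqrt\rho\ge\mathbb EU_\xi(X)\ge\mathbb EU_\xi(X^0)\ge\mathbb EU_\xi(c\mathbf 1)-e^{1/4}\sqrt\rho .$$

The difference $\mathbb E[U_\xi(c\mathbf 1)-U_\xi(R^\xi)]$ equals $\beta a\sqrt n/2$ in (a). In (b) it equals $a\,\mathbb E\sqrt B$ with $B\sim\text{Binomial}(n,1/2)$, which is at least $a\,\mathbb EB/\sqrt n=a\sqrt n/2$. Both claims follow, since $a^2n=\sigma^2\sqrt n$ and $4(1+e^{1/4})^2<21$. $\square$

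*Proof of Proposition 3.* Condition on $R$, and put $t=\frac12V^2\sqrt{n\log n}$. For fixed $x\in[0,V]^n$, define
$$T(x)=\langle y'-x,y''-x\rangle=\|y-x\|^2-\tfrac14\|y'-y''\|^2 .$$
This has mean $\|R-x\|^2$. It is a sum of $n$ independent terms, each ranging over an interval of length at most $V^2$. Hoeffding's inequality gives $\mathbb P(T(x)>\|R-x\|^2+t)\le n^{-1/2}$.

Take $x$ to be the projection of $R$ onto $K_{\pi^\star}$, and average over $R$. This shows that $\pi^\star$ fails with probability at most $2n^{-1/2}$. By Lemma 1(b), an optimal list has no passing entry with probability at most $3n^{-1/2}$. Failures and audits thus contribute at most $4V^2\sqrt n$ to the risk.

By Hoeffding's lemma, $z=y-R$ meets the condition of Lemma 2 with $\sigma=V/2$. Moreover, $Q-\|z\|^2=D+t-T(R)$ and $\mathbb ET(R)^2\le nV^4/16$. Lemma 2 therefore gives
$$\big(\mathbb E\|\widehat R-R\|^2\big)^{1/2}\le\big(D+t+\tfrac14V^2\sqrt n\big)^{1/2}+\Gamma+2Vn^{1/4}\le\sqrt D+CV(n\log n)^{1/4}.\qquad\square$$

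*Proof of Proposition 4.* Fix an equilibrium and condition on the information of author $j$. The true scores of her block are then fixed. The outputs $X_{-j}$ of the other blocks are independent of her block's noise and audit, and their law does not depend on her list. She therefore faces the problem of Section 2 with utility $\bar U(x)=\mathbb EU_j(x,X_{-j})$.

This function is nondecreasing and satisfies $\bar U(V\mathbf 1)>\bar U(\mathbf 0)$. Theorem 2 applies to every list she plays. Averaging over her information and summing over blocks gives the bound. In a coalition's optimal choice, each list is optimal for the joint utility given the other lists, so the same argument applies. $\square$
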